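# The exact cost of answering taxonomic SPARQL patterns modulo RDF Schema with monotone rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SPARQL query can be answered modulo RDF Schema (RDFS) eagerly, by closing the data, or lazily, by rewriting the query with paths. We determine what these approaches and their hybrids can achieve in the model of ground Horn rules, that is, monotone circuits with recursion. The data use the RDFS vocabulary only as predicates. The queries are *taxonomic patterns*: Boolean basic graph patterns whose variables are joined only by type, subclass and subproperty triples, with no cycle in either hierarchy.

For such a pattern in reduced form with at least one joining triple, the optimal cost on $N$ triples has exponent exactly $w$, an integer that equals the treewidth of the pattern or exceeds it by one. Under the reflexive semantics, every taxonomic pattern has a reduced form. The upper bound is an algorithm. The lower bound needs no complexity hypothesis, but does not apply to non-monotone algorithms. In this model, paths thus save at most a factor $N$ over the closure on these patterns. On some of them they save nothing, and RDFS raises the exponent from $k/2$ to $k$. The same number $w$ is the worst-case exponent of conjunctive path queries of any given shape.

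**Keywords:** RDF Schema – SPARQL – path query – closure – treewidth – monotone lower bound.

## 1 Introduction

RDF describes data by triples, and SPARQL queries them by graph patterns. When the data come with an RDF Schema, a pattern should also match the triples that the schema entails.

Alkhateeb and Euzenat [2] distinguish two ways of obtaining these matches. The eager approach computes the closure of the data, which may have quadratic size. The lazy approach replaces each triple of the query by a path expression, as in PSPARQL, CPSPARQL or nSPARQL [23]. They show that rewriting leaves query answering PSPACE-complete, and they mention hybrid approaches as unexplored.

This does not say how much rewriting saves on a given query, or whether a better rewriting or a hybrid could save more. Boolean path patterns take linear time when they are forests [1], and time $O(N^{k+1})$ on $N$ triples when they have treewidth $k$ [12]. To our knowledge, no matching lower bound was known for arbitrary shapes.

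We settle the question for strategies that derive facts from facts by positive rules, and for patterns whose joins go through the RDFS vocabulary. With $w$ the *sliding width* of Section 4.1, we show that:

- a Boolean path pattern can be evaluated in time $O(N^w)$, and for every shape some pattern requires rule programs of size $N^{w-\varepsilon}$, for all $\varepsilon>0$ (Section 4);
- both bounds hold modulo RDFS for every reduced taxonomic pattern with a joining triple, although such a pattern contains no path expression (Section 5);
- for rule programs, RDFS can double the exponent of a pattern, and the eager approach is then optimal (Section 6).

**Outline.** Section 2 recalls RDFS and paths, and Section 3 defines the cost model. Sections 4 to 6 state the results. Section 7 discusses related work and Section 8 concludes. All proofs are in Appendix A.

## 2 Querying RDF modulo RDF Schema

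### 2.1 RDF Schema

An RDF graph is a finite set of triples of terms. Blank nodes are treated as constants. The *reserved words* are sc, sp, type, dom and range. Following [2], a graph is *genuine* if they occur only as predicates.

**Definition 1 (Closure [20]).** The closure $\mathrm{cl}(G)$ is the least superset of $G$ closed under the following rules.

| Premises | Conclusion |
|---|---|
| ⟨a, sc, b⟩, ⟨b, sc, c⟩ | ⟨a, sc, c⟩ |
| ⟨p, sp, q⟩, ⟨q, sp, r⟩ | ⟨p, sp, r⟩ |
| ⟨a, sc, b⟩, ⟨x, type, a⟩ | ⟨x, type, b⟩ |
| ⟨p, sp, q⟩, ⟨x, p, y⟩ | ⟨x, q, y⟩ |
| ⟨p, dom, a⟩, ⟨x, p, y⟩ | ⟨x, type, a⟩ |
| ⟨p, range, a⟩, ⟨x, p, y⟩ | ⟨y, type, a⟩ |

The reflexive closure $\mathrm{cl}^\circ(G)$ uses two more rules:

- ⟨c, sc, c⟩ holds if $c$ is an end of an sc triple, or the object of a type, dom or range triple;
- ⟨p, sp, p⟩ holds if $p$ is reserved, a predicate, an end of an sp triple, or the subject of a dom or range triple.

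Triples ⟨u, sc, u⟩ and ⟨u, sp, u⟩ are called *reflexive*. For genuine $G$, the two closures differ only in reflexive triples. Any map $h$ that fixes the reserved words satisfies $h(\mathrm{cl}^\circ(G))\subseteq \mathrm{cl}^\circ(h(G))$.

A *pattern* is a genuine graph that may contain variables. We study the following problem for a fixed pattern $P$.

**Problem:** $P$ modulo RDFS
**Input:** a genuine graph $G$.
**Question:** is there an assignment $\sigma$ of the variables with $\sigma(P)\subseteq\mathrm{cl}(G)$?

This is the *relaxed semantics* used in [2]. The *reflexive semantics* has $\mathrm{cl}^\circ$ in place of $\mathrm{cl}$. Our statements hold for both unless one is named. Checking an answer to a SELECT query is the same problem, with the selected variables replaced by their values.

### 2.2 Paths

A *path pattern* is a finite set of triples ⟨s, R, o⟩, where $R$ is a nested regular expression [23]. Such expressions contain no variables, and they include ordinary regular expressions over predicates. We use two facts from [23], recalled in [2, §5].

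- **(P1)** The pairs defined by a fixed $R$ are given by reachability in the product of the graph with an automaton. This product has linear size. Nested tests are evaluated from the inside out by traversals of such products.
- **(P2)** For each constant $p$, some nested regular expression defines $\{(x,y):\langle x,p,y\rangle\in\mathrm{cl}(G)\}$ on all genuine graphs $G$.

## 3 Rule programs

To compare strategies, we count the inferences that they make.

**Definition 2 (Rule program).** Let $H$ be a graph, called the *host*. A rule program on $H$ is a finite set of propositional rules $a\leftarrow b_1,\dots,b_m$, with $m\ge0$, and a goal proposition. The propositions are the triples of $H$ and arbitrary auxiliary ones. The *size* is the number of occurrences of propositions. The program *answers* a Boolean query if, for every $G\subseteq H$, the goal is derivable from $G$ exactly when the query holds on $G$.

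Rules may be recursive, and the program may depend on the host in any way. Indexes, statistics and the choice of a plan are therefore free.

**Example 1 (Strategies as rule programs).** Suppose a positive Datalog program answers a query. Run it on $H$ and keep the ground rule instances whose premises are all derived. They form a rule program that answers the query on $H$. This covers closure computation, traversal of a product automaton, joins, projections, magic sets and any combination of these.

The model gives no credit for stopping at the first match. It excludes negation and arithmetic cancellation.

**Definition 3 (Exponent).** The exponent $e(P)$ is the infimum of the numbers $c\geq 0$ such that every host with $N$ triples has a program of size $O(N^c)$ answering $P$ without entailment. The exponent $e^\#(P)$ is defined likewise for genuine hosts and $P$ modulo RDFS.

## 4 Evaluating path patterns

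### 4.1 Sliding width

The *shape* of a path pattern is a multigraph on its variables. It has one edge for each triple whose subject and object are variables. A loop is subdivided once, so it becomes two parallel edges.

Consider a linear order on the vertices of a loopless multigraph. Let $C(v)$ be the component of $v$ in the subgraph induced by $v$ and the later vertices. Let $\partial(v)$ be the set of vertices outside $C(v)$ with a neighbour in $C(v)$. All of them precede $v$. It is standard that the minimum over all orders of $\max_v|\partial(v)|$ is the treewidth $\mathrm{tw}$.

**Definition 4 (Sliding width).** A vertex $u\in\partial(v)$ *slides to* $v$ if exactly one edge joins $u$ to $C(v)$ and this edge ends at $v$. The *cost* of $v$ is $|\partial(v)|$ if some vertex slides to it, and $|\partial(v)|+1$ otherwise. The sliding width $w(\Gamma)$ is the minimum over all orders of the largest cost.

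Thus $\mathrm{tw}(\Gamma)\le w(\Gamma)\le\mathrm{tw}(\Gamma)+1$. The width of a multigraph is the largest width of its components. The notion comes from graph searching (Section 7).

**Example 2 (Widths).** Forests have width 1 and cycles have width 2. For $k\ge2$, the clique $K_k$ has width $k-1$. If every edge of $K_k$ is doubled, no vertex can slide and the width is $k$.

### 4.2 The exponent of a shape

**Theorem 1 (Upper bound).** A fixed path pattern with nonempty shape $\Gamma$ has rule programs of size $O(N^{w(\Gamma)})$ on all hosts with $N$ triples. Whether it has a match in $G$ can be decided in time $O(|G|^{w(\Gamma)})$.

A slide saves a factor $N$ because one traversal handles all values of $v$ at once. The next theorem shows that rule programs allow no other polynomial saving in general.

**Theorem 2 (Lower bound).** Let $\Gamma$ be a nonempty loopless multigraph without isolated vertices. Let $P_\Gamma$ contain one triple $\langle ?u,\ a_e\cdot b^*\cdot c_e,\ ?v\rangle$ for each edge $e=uv$, where the predicates $a_e,b,c_e$ are all distinct. Then $e(P_\Gamma)=w(\Gamma)$.

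## 5 SPARQL patterns modulo RDFS

**Definition 5 (Taxonomic pattern).** A *link* is a non-reflexive type, sc or sp triple whose subject and object are variables. A pattern is *taxonomic* if:

1. all its predicates are constants;
2. every triple is a link, is reflexive, or has at most one occurrence of a variable;
3. its non-reflexive sc triples form no directed cycle, and the same holds for sp.

Under the relaxed semantics we also forbid reflexive triples, since they then ask for cycles. The *shape* $\Gamma(P)$ has the variables as vertices and one edge for each link, with loops subdivided.

The shape can overstate the difficulty of a pattern, since links and variables may be redundant.

**Definition 6 (Reduced pattern).** A taxonomic pattern $P$ is *reduced* if:

- **(R1)** no link $\ell$ belongs to $\mathrm{cl}(P\setminus\{\ell\})$;
- **(R2)** every assignment $h$ with $h(P)\subseteq\mathrm{cl}^\circ(P)$ is a permutation of the variables.

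Condition (R2) holds, for instance, if each variable $?x$ has a label $\langle ?x,a_x,b_x\rangle$, where $a_x$ is not reserved and occurs nowhere else. Condition (R1) is then obtained by deleting redundant links one at a time, under either semantics.

**Proposition 1 (Reduced form).** Under the reflexive semantics, every taxonomic pattern is equivalent to a reduced one, which can be computed.

**Theorem 3 (Exponent modulo RDFS).** Let $P$ be a reduced taxonomic pattern with at least one link, and let $w=w(\Gamma(P))$. Then
$$e^\#(P)=w.$$
More precisely, $P$ modulo RDFS is decidable in time $O(|G|^w)$ and has rule programs of size $O(N^w)$. For every $\varepsilon>0$, there are arbitrarily large genuine hosts on which every rule program for it has size at least $N^{w-\varepsilon}$.

Taxonomic patterns without links take linear time.

**Example 3 (Comparing two ontologies).** The following pattern asks whether classes from two ontologies have both a common instance and a common superclass.

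```
?a definedBy O1 .   ?i type ?a .   ?a sc ?c .
?b definedBy O2 .   ?i type ?b .   ?b sc ?c .
```

It is reduced and its shape is a cycle. Its exponent modulo RDFS is therefore 2, although each of its triples can be checked in linear time.

## 6 On the respective cost of closure and paths

**Corollary 1 (What paths can save).** Let $P$ be as in Theorem 3, and let $k=\mathrm{tw}(\Gamma(P))$. Computing the closure and then joining gives rule programs of size $O(N^{k+1})$. No family of rule programs has exponent below $k$, and exponent $k$ is attainable exactly when $w(\Gamma(P))=k$.

The eager approach also bounds the price of RDFS for arbitrary patterns.

**Proposition 2 (Eager bound).** Every pattern satisfies $e^\#(P)\le\max(2,\,2e(P))$.

No rule program, whether lazy or hybrid, improves this bound in general.

**Theorem 4 (RDFS doubles the exponent).** For $k\ge2$, let
$$Q_k=\{\langle ?x_i,\mathrm{type},?x_j\rangle : 1\le i,j\le k,\ i\ne j\}.$$
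Then $e(Q_k)=k/2$ and $e^\#(Q_k)=k$.

The restriction to monotone computation is necessary. When 3 divides $k$, computing the closure and using fast matrix multiplication as in [22] answers $Q_k$ modulo RDFS with exponent below $k$.

## 7 Related work

**Path queries.** Figueira and Morvan [12] evaluate conjunctive path queries of treewidth $k$ with data exponent $k+1$. Abo Khamis et al. [1] give output-sensitive algorithms for acyclic ones. They also observe that a loop or two parallel atoms can express cycles of any fixed length. Theorems 1 and 2 give the exact exponent of rule programs for every shape. Reduced patterns adapt the cores and minimal representations of RDF graphs studied in [14].

**Lower bounds for joins.** Conditional bounds are usually obtained by embedding a hard graph into the query [18, 10]. The embedding in Appendix A.2 extends the overlapping windows that Lincoln, Vassilevska Williams and Williams [16] used for cycles. Tight unconditional bounds are known for non-recursive queries over semirings such as the counting and tropical ones [11, 15]. These do not cover general monotone Boolean circuits. The size of a grounding is used as a cost measure for Datalog in [26].

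**Monotone complexity.** Lemma 1 uses Razborov's method of approximations [24, 3], which is known to tolerate recursion [21]. Its negative instances come from the parity construction that relates treewidth to local consistency [4]. The passage from local consistency to monotone lower bounds also underlies the lifting theorems of [13, 17]. These ideas are not ours. Our contribution is their use on sparse hosts whose nodes share coordinates, the exact analysis of those hosts in Lemma 2, and the encoding into RDFS.

**Graph searching.** Definition 4 is an elimination form of mixed searching against a visible fugitive. Mescoff, Paul and Thilikos [19] relate that game to Colin de Verdière's *largeur d'arborescence* [6]. Our proofs do not use their results.

## 8 Conclusion

For reduced taxonomic patterns, rewriting into paths is optimal among rule programs, provided that the paths are evaluated in an order of least sliding width. Its advantage over the closure is either one in the exponent or nothing, and hybrid rule programs gain no more.

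We have not classified patterns that join variables through ordinary predicates, have variable predicates, or contain hierarchy cycles. Under the relaxed semantics, patterns that violate (R2) also remain open.

## A Proofs

### A.1 Transversal lemma

Both lower bounds rest on one lemma. Fix a connected simple graph $\Lambda$ with at least one edge. Give each vertex $v$ a finite nonempty set $D(v)$ of *digits*, so that the vertices holding any given digit induce a connected subgraph. Write $D(X)=\bigcup_{v\in X}D(v)$.

The graph $\Lambda[n]$ has a *node* $(v,\alpha)$ for each vertex $v$ and each $\alpha:D(v)\to[n]$. Nodes $(u,\alpha)$ and $(v,\alpha')$ are adjacent if $uv$ is an edge and $\alpha,\alpha'$ agree on their common digits.

A *transversal* of an edge set $E\subseteq E(\Lambda[n])$ chooses one node over each vertex so that every edge of $\Lambda$ is sent into $E$. Each assignment of values to all the digits defines a copy of $\Lambda$ in $\Lambda[n]$, called a *planted copy*.

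**Lemma 1 (Transversal lemma).** Let $b\ge1$ be an integer. Suppose every order of $V(\Lambda)$ has a vertex $x$ with $|D(\partial(x)\cup\{x\})|\ge b$. Consider a rule program whose inputs are the edges of $\Lambda[n]$. If it accepts every planted copy and rejects every edge set without a transversal, its size is at least $n^b/(\log n)^{O(1)}$.

We use two classical theorems. Two vertex sets *touch* if they intersect or an edge joins them.

- **Seymour–Thomas [25].** A graph of treewidth at least $b-1$ has a family of connected, pairwise touching vertex sets such that every set of fewer than $b$ vertices misses some member.
- **Erdős–Rado [9].** Any family of more than $s!(\rho-1)^s$ sets of size $s$ contains a *sunflower* of $\rho$ sets: their pairwise intersections all equal one set, the *kernel*.

*Proof.* Call $X\subseteq V(\Lambda)$ *light* if $|D(X)|<b$, and *heavy* otherwise.

**Step 1: a component for each light set.** Let $\Phi$ be the graph on the digits in which $D(u)\cup D(v)$ is a clique for each edge $uv$ of $\Lambda$.

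Suppose $\Phi$ has a tree decomposition with all bags of size less than $b$. Replace each bag $B$ by $\{v:D(v)\subseteq B\}$. Every clique lies in a bag, and a nonempty intersection of subtrees is a subtree. We therefore get a tree decomposition of $\Lambda$ with light bags. Root it, and order the vertices by increasing depth of their highest bag. Then $\partial(x)\cup\{x\}$ lies in the highest bag of $x$, contrary to the hypothesis.

So $\mathrm{tw}(\Phi)\ge b-1$. Take the family given by Seymour–Thomas, and replace each member by the set of vertices of $\Lambda$ holding one of its digits. The holders of equal or adjacent digits form touching connected sets. The new sets are therefore connected and pairwise touching, and every light $X$ misses one of them.

All the sets missed by $X$ lie in one component of $\Lambda-X$, which we call $\beta(X)$. For light $X\subseteq X'$ we have $\beta(X')\subseteq\beta(X)$.

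**Step 2: local colourings.** Fix a vertex $r$. A *colour* of $v$ assigns a bit to each edge at $v$, with sum $[v=r]$ modulo 2. It is impossible to colour all vertices so that the two ends of every edge agree on its bit: the total sum would be both 0 and 1.

For a vertex $u$, let $Z_u$ be the set of $z\in\mathbb F_2^{E(\Lambda)}$ whose sum at each vertex $v$ is $[v=r]+[v=u]$. It contains the indicator of a path from $r$ to $u$. For light $X$, choose $u\in\beta(X)$, and let $L(X)$ be the set of colourings of $X$ read off the members of $Z_u$.

This set does not depend on $u$. Indeed, adding a path from $u$ to $u'$ inside $\beta(X)$ maps $Z_u$ onto $Z_{u'}$ and changes no edge incident with $X$. It follows that:

- $L(X)$ is nonempty, and in each of its members adjacent vertices agree on their common edge;
- for light $X\subseteq X'$, the restrictions to $X$ of the members of $L(X')$ are exactly the members of $L(X)$.

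**Step 3: negative instances.** Give each node $(v,\alpha)$ an independent uniform colour of $v$. Let $E^-$ consist of the edges of $\Lambda[n]$ whose ends agree on the corresponding bit. By Step 2, $E^-$ has no transversal, so the program always rejects it.

A *piece* is a set of nodes contained in a planted copy. It is light or heavy according to the set $X$ of vertices below it. A light piece is *valid* if its colours form a member of $L(X)$.

Put $c=4^{-|E(\Lambda)|}$. By Step 2, subsets of valid pieces are valid. A light piece is valid with probability at least $c$, even conditionally on any valid colouring of one of its subsets.

**Step 4: approximating the program.** At the price of a constant factor, assume that rules have at most two premises. Let $S$ be the size. We may assume $S\le n^b$. Let $\rho=\lceil K\log n\rceil$ for a sufficiently large constant $K$.

For each proposition $a$ of the program, build a family $\mathcal F(a)$ of light pieces. Start with empty families and apply the following operations until nothing changes.

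1. If $a$ is an input edge whose ends form a light piece, add this piece to $\mathcal F(a)$.
2. For a rule $a\leftarrow b_1,\dots,b_m$ and pieces $T_i\in\mathcal F(b_i)$, add $\bigcup_iT_i$ to $\mathcal F(a)$ if it is a light piece.
3. If $\mathcal F(a)$ contains a sunflower of $\rho$ pieces but not its kernel, add the kernel.

This process does not depend on the random colours. Say that an application of operation 3 *fails* if the kernel is valid and none of the $\rho$ pieces is. The pieces are disjoint outside the kernel, so failure has probability at most $(1-c)^\rho$. There are polynomially many pieces and propositions, hence polynomially many applications. For large $K$, the probability that any of them fails is less than $c$.

If none fails, induction on the process shows that $a$ is derivable from $E^-$ whenever $\mathcal F(a)$ contains a valid piece. A piece in $\mathcal F(\mathrm{goal})$ would be valid with probability at least $c$, so some $E^-$ would be accepted. Hence $\mathcal F(\mathrm{goal})$ is empty.

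**Step 5: counting planted copies.** The inclusion-minimal members of $\mathcal F(a)$ contain no sunflower of $\rho$ sets, because its kernel would be a smaller member. Pieces have at most $|V(\Lambda)|$ nodes. By Erdős–Rado, each family has at most $\mu=(\log n)^{O(1)}$ minimal members.

Say that a planted copy *supports* $a$ if it contains a member of $\mathcal F(a)$. Every planted copy derives the goal, but none supports it. Consider the first unsupported proposition in such a derivation.

- If it is an input edge of the copy, its ends form a heavy piece, by operation 1.
- Otherwise it is obtained by a rule with supported premises. Choose for each premise a minimal member contained in the copy. Their union is a piece, and it is heavy by operation 2.

Every planted copy thus contains one of at most $S(1+\mu^2)$ heavy pieces. A heavy piece fixes at least $b$ digits, so it lies in at most a fraction $n^{-b}$ of the planted copies. Therefore $S(1+\mu^2)\ge n^b$. ∎

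### A.2 Stretching a shape

Let $\Gamma$ be a connected loopless multigraph with at least one edge, and let $t\ge1$. Give each vertex $t$ digits of its own.

Form $\Lambda$ by replacing each edge $uv$ with a path $u=x_0,x_1,\dots,x_{3t}=v$. For this edge, let $d_1,\dots,d_{4t}$ list the digits of $u$, then $2t$ new digits, then the digits of $v$. Set
$$D(x_i)=\{d_{i+1},\dots,d_{i+t}\}.$$
The holders of each digit are connected. Adjacent vertices hold $t+1$ digits together, so $\Lambda[n]$ has $\Theta(n^{t+1})$ edges.

**Lemma 2 (Stretching lemma).** Every order of $V(\Lambda)$ has a vertex $x$ with $|D(\partial(x)\cup\{x\})|\ge t\,w(\Gamma)$.

*Proof.* The *ball* of $u\in V(\Gamma)$ consists of the vertices of $\Lambda$ at distance less than $t$ from $u$. The *middle* of an edge is $\{x_t,\dots,x_{2t}\}$. Balls and middles partition $V(\Lambda)$.

For $X\subseteq V(\Lambda)$, let $F(X)$ be the set of vertices of $\Gamma$ whose ball meets $X$. Let $M(X)$ be the set of edges whose middle meets $X$ and that have no end in $F(X)$.

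Distinct balls share no digit, and neither do distinct middles. A middle shares digits only with the balls of its ends. Choosing one vertex of $X$ for each member of $F(X)\cup M(X)$ gives
$$|D(X)|\ge t\,\bigl(|F(X)|+|M(X)|\bigr).$$

Suppose some order violates the lemma, and put $k=w(\Gamma)-1$. Then, for every $x$,
$$|F(X)|+|M(X)|\le k\qquad\text{for all }X\subseteq\partial(x)\cup\{x\}.\tag{1}$$
We construct an order of $V(\Gamma)$ with all costs at most $k$, which is a contradiction.

An edge is *owned* by the end whose ball has the earlier first vertex. The *zone* of $v$ is its ball together with the middles of the edges it owns. Zones are connected and partition $V(\Lambda)$, and adjacent vertices of $\Gamma$ have touching zones. Order $V(\Gamma)$ by the first vertices of the zones.

Fix $v$, and let $x$ be the first vertex of its zone. Call a vertex of $\Lambda$ *past* if it precedes $x$. Write $C=C_\Lambda(x)$, $X=\partial_\Lambda(x)$, $F=F(X)$ and $M=M(X)$. All vertices of $X$ are past, no vertex of $C$ is past, and any path leaving $C$ meets $X$. The zones of the vertices in $C_\Gamma(v)$ have no past vertex and have a connected union. They therefore lie in $C$.

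*Claim: every $u\in\partial_\Gamma(v)\setminus F$ owns an edge of $M$.* The ball of $u$ is connected and misses $X$, so there are two cases.

**(a) The ball lies in $C$.** Since $u$ precedes $v$, its zone has a past vertex. This vertex lies in the middle of an edge $uu'$ owned by $u$, so that middle meets $X$. The ball of $u$ has no past vertex. By ownership, neither has the ball of $u'$. Thus $u'\notin F$, and the edge is in $M$.

**(b) The ball is disjoint from $C$.** Take any edge $uv'$ with $v'\in C_\Gamma(v)$. The ball of $v'$ lies in $C$, so $v'\notin F$, and the path from $v'$ to $u$ meets $X$ in its middle. The edge is therefore in $M$. It is owned by $u$, because the zone of $v'$ has no past vertex.

This proves the claim. With (1), it gives
$$|\partial_\Gamma(v)|\le|F|+|M|\le k.$$
If $|\partial_\Gamma(v)|<k$, the cost of $v$ is at most $k$. Otherwise equality holds throughout. Each edge of $M$ is then owned by a vertex of $\partial_\Gamma(v)\setminus F$, and each such vertex owns exactly one edge of $M$. Moreover, by (1), adding $x$ to $X$ cannot increase $|F|+|M|$.

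Suppose $x$ lies in a middle. Its edge is owned by $v$, so neither this middle nor the balls of its ends have a past vertex. Adding $x$ would add this edge to $M$ and leave $F$ unchanged, which is impossible.

So $x$ is the first vertex of the ball of $v$. Adding it puts $v$ into $F$, and must therefore remove some edge $uv$ from $M$. This edge is owned by $u$, so the ball of $u$ has a past vertex and case (b) applies. Every edge from $u$ to $C_\Gamma(v)$ is thus an edge of $M$ owned by $u$. There is only one such edge, namely $uv$. Hence $u$ slides to $v$, and the cost of $v$ is $k$. ∎

### A.3 Upper bounds

*Proof of Theorem 1.* Replace each loop ⟨?x, R, ?x⟩ by ⟨?x, R, ?y⟩ and ⟨?y, self, ?x⟩, with a new variable $?y$.

By (P1), $O(N)$ rules compute the image or preimage under $R$ of any derived set of terms. There is one rule per arc of the product, with the required triple and nested test as additional premises. Triples with at most one variable therefore cost $O(N)$ rules. The full table of pairs for an edge costs $O(N^2)$ rules.

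Fix an optimal order. For each $v$ and each assignment $\alpha$ of $\partial(v)$, introduce a proposition $T_v(\alpha)$. It states that $\alpha$ extends to $C(v)$ so as to satisfy all triples with a variable in $C(v)$. The components of $C(v)-v$ are sets $C(v')$ with $\partial(v')\subseteq\partial(v)\cup\{v\}$.

Suppose no vertex slides to $v$. Write one rule for each assignment of $\partial(v)\cup\{v\}$. Its premises are the propositions $T_{v'}$, the unary conditions on $v$, and the edges between $v$ and $\partial(v)$. This gives $O(N^{|\partial(v)|+1})$ rules.

Suppose $u$ slides to $v$. Then $u$ occurs in none of these premises except the edge $uv$. For each assignment of $\partial(v)\setminus\{u\}$, use $O(N)$ rules to derive the values of $v$ that satisfy the other premises. One traversal along $uv$ then derives the admissible values of $u$. This gives $O(N^{|\partial(v)|})$ rules.

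In both cases, full tables are needed only if the cost of $v$ is at least 2. The goal is the conjunction of the propositions $T_v$ for the first vertices of the components of $\Gamma$.

Once terms are numbered, the program can be built in time $O(N^{w(\Gamma)})$. Horn rules are evaluated in linear time [8], so taking $H=G$ gives the algorithm. ∎

*Upper bound of Theorem 3.* By (P2), $P$ translates into a path pattern of shape $\Gamma(P)$. Under the reflexive semantics, all entailed reflexive triples are derived by $O(N)$ further rules. They serve as unary conditions and enable paths of length zero for sc and sp. The reserved words are included among the possible values. The construction above then applies. ∎

### A.4 Lower bound for path patterns

*Proof of Theorem 2.* Take a component of $\Gamma$ of width $w=w(\Gamma)$, and build $\Lambda[n]$ from it as in A.2. Direct the edges over the path of $e=uv$ from $u$ to $v$. Label the first layer $a_e$, the last layer $c_e$, and the others $b$. Add a disjoint fixed match for the other components. The resulting host has $N=\Theta(n^{t+1})$ triples.

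A path labelled by a word of $a_eb^*c_e$ crosses exactly the layers of $e$. Given the fixed triples, an edge set therefore satisfies $P_\Gamma$ exactly when it has a transversal.

Take any program for $P_\Gamma$ and add the fixed triples as facts. Lemmas 1 and 2 show that its size is at least
$$n^{wt}/(\log n)^{O(1)}=N^{wt/(t+1)-o(1)}.$$
Since $t$ is arbitrary, $e(P_\Gamma)\ge w$. Theorem 1 gives equality. ∎

### A.5 Reduced forms and the lower bound modulo RDFS

*Proof of Proposition 1.* If $h$ violates (R2), replace $P$ by $h(P)$. The two are equivalent, because $h(P)$ is both an image of $P$ and a subset of $\mathrm{cl}^\circ(P)$. Drop the triples ⟨r, sp, r⟩ with $r$ reserved, which always hold. The result is taxonomic and has fewer variables, so repetition achieves (R2).

Then delete, one at a time, links that violate (R1). This changes neither the closure nor condition (R2). ∎

*Lower bound of Theorem 3.* Take a component $\Gamma$ of $\Gamma(P)$ that has an edge and has width $w$. Build $\Lambda[n]$ from it, using fresh URIs as nodes.

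**The host.** The *copies* of a variable of $\Gamma$ are the nodes over it. Every other variable gets one fresh copy. Each triple of $P$ other than the links of $\Gamma$ is instantiated with all copies of its variables. Call the resulting triples *fixed*.

Each link ⟨?x, r, ?y⟩ of $\Gamma$ corresponds to a path $x_0,\dots,x_L$ of $\Lambda$ from $?x$ to $?y$. This path is closed if the link is a loop. Encode each edge of $\Lambda[n]$ from a node $m$ over $x_i$ to a node $m'$ over $x_{i+1}$ as follows.

| Predicate $r$ | Position | Triple |
|---|---|---|
| sc or sp | any $i$ | ⟨m, r, m′⟩ |
| type | $i=0$ | ⟨m, m′, m⟩ |
| type | $0<i<L-1$ | ⟨m, sp, m′⟩ |
| type | $i=L-1$ | ⟨m, dom, m′⟩ |

The host consists of these triples and the fixed ones. It is genuine and has $\Theta(n^{t+1})$ triples. For an edge set $E$, let $G$ consist of the fixed triples and the encodings of the edges in $E$.

A complete path along a link entails the corresponding instance of that link. So if $E$ is a planted copy, $P$ has a match in $\mathrm{cl}(G)$.

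Conversely, suppose $\sigma(P)\subseteq\mathrm{cl}^\circ(G)$. We show that $E$ has a transversal. This handles both semantics at once.

**Removing the inner nodes of type links.** Call these nodes *auxiliary*. Obtain $G'$ from $G$ by deleting the triples that contain them and adding:

- ⟨m, type, m′⟩ for each complete path of $E$ from $m$ to $m'$ along a type link;
- ⟨m′, sc, m′⟩ for each copy $m'$ of the object of a type link.

Inspection of the rules shows that every triple of $\mathrm{cl}^\circ(G)\setminus\mathrm{cl}^\circ(G')$ has the form ⟨m, q, m⟩, ⟨q, dom, m′⟩ or ⟨q, sp, q′⟩, with $q,q'$ auxiliary and $m,m'$ copies. Only the last form can match a triple of $P$. Indeed, predicates of $P$ are constants, and each dom triple of $P$ has a constant subject or object.

**Variables are matched to copies.** Define a map $\pi$ that fixes constants, sends copies to their variables, and sends auxiliary nodes to sp. For each sc or sp link of $\Gamma$, it sends either all inner nodes to the subject of the link, or all of them to its object.

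For every such choice, $\pi(G')\subseteq\mathrm{cl}^\circ(P)$. Since ⟨sp, sp, sp⟩ also belongs to $\mathrm{cl}^\circ(P)$, we get $\pi\sigma(P)\subseteq\mathrm{cl}^\circ(P)$. By (R2), $\pi\sigma$ permutes the variables. In particular, $\sigma$ sends no variable to a constant or an auxiliary node.

Suppose $\sigma$ sends a variable $?z$ to an inner node of an sc or sp link ⟨?x, r, ?y⟩. Choose the object for this link. Some variable $?z'$ then has $\pi\sigma(?z')={?x}$. Since $?x\ne{?y}$, the node $\sigma(?z')$ is not an inner node of this link. Switching the choice to the subject sends both $?z$ and $?z'$ to $?x$, a contradiction.

Thus $\sigma(?x)$ is a copy of $h(?x)$, where $h=\pi\sigma$ is a permutation mapping $\mathrm{cl}^\circ(P)$ into itself. Its inverse is a power of $h$ and has the same property. Replacing $\sigma$ by $\sigma h^{-1}$, we may assume that each $\sigma(?x)$ is a copy of $?x$.

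**Each link is matched along its own path.** Let $\ell=\langle ?x,r,?y\rangle$ be a link of $\Gamma$. Then $\sigma(\ell)\in\mathrm{cl}(G')$.

Suppose $r$ is sc or sp. Then $G'$ has a path of non-reflexive $r$-triples from $\sigma(?x)$ to $\sigma(?y)$. It lies over such a path from $?x$ to $?y$ in $P$. By (R1) the latter uses $\ell$, and by acyclicity it consists of $\ell$ alone.

Suppose $r$ is type. Since $G'$ is genuine, $\sigma(\ell)$ follows from a triple ⟨σ(?x), type, c⟩ and a possibly empty path of non-reflexive sc triples from $c$ to $\sigma(?y)$. That triple either belongs to $G'$ or comes from a domain or range derivation that uses no type triple.

This triple must be one that was added for $\ell$. Otherwise, applying $\pi$ gives $\ell\in\mathrm{cl}^\circ(P\setminus\{\ell\})$, which contradicts (R1) because $\ell$ is not reflexive. So $c$ is a copy of $?y$. By acyclicity the sc path is empty, and $c=\sigma(?y)$.

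In both cases, $E$ contains a complete path along $\ell$ from $\sigma(?x)$ to $\sigma(?y)$. These paths together form a transversal.

Finally, take any program for $P$ modulo RDFS on this host. Add as facts the fixed triples that it mentions, which at most doubles its size. Lemmas 1 and 2 give the lower bound $N^{wt/(t+1)-o(1)}$. It remains to choose $t$ with $w/(t+1)<\varepsilon$. ∎

### A.6 Cost of the closure

*Proof of Proposition 2.* The closure of a genuine host has $O(N^2)$ triples, and $O(N^2)$ rules compute the closure of any subgraph. For type, sc and sp, use one traversal per term. For the other predicates, use one rule per pair of an explicit triple and a possible superproperty. Compose these rules with a program for $P$ without entailment, whose host is the closure. ∎

*Proof of Corollary 1.* Compute the closure. Then apply the construction of A.3 without slides, reading links from the closure and using an order that attains the treewidth. Since $k\ge1$, the size is $O(N^{k+1})$. The rest follows from Theorem 3 and $k\le w\le k+1$. ∎

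*Proof of Theorem 4.* The pattern $Q_k$ is taxonomic and entails no further type triple. It therefore satisfies (R2), and (R1) holds because type triples alone entail no other type triple. Its shape is $K_k$ with doubled edges, so $e^\#(Q_k)=k$ by Theorem 3.

The pattern contains a directed cycle through all its variables. Giving weight $1/2$ to each triple of this cycle yields a fractional edge cover of weight $k/2$. By the bound of [5], a host with $N$ triples has at most $N^{k/2}$ matches without entailment. One rule per match gives $e(Q_k)\le k/2$.

For $k\ge3$, Proposition 2 gives $e(Q_k)\ge k/2$. For $k=2$, a program must mention every triple of a host made of disjoint 2-cycles, so $e(Q_2)\ge1$. ∎
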